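# Gradient Methods with Momentum: The Sharp Exponent 3/2 for Deterministic Searches with Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient methods with momentum in which the stepsize and the momentum weight are recomputed at every iteration by a deterministic rule. The rule may use all past gradients and all values of the objective on the affine space they span. We assume that the coefficients are nonnegative, that stepsizes are at most $D/L$, and that products of consecutive momentum weights are at most $B$. For fixed $B$ and $D$, we prove that every such rule has error $\Omega(LR^2/(T^{3/2}\log T))$ after $T$ iterations on some $L$-smooth convex function in dimension $O(T^3)$, where $R$ is the initial distance to the minimizer. Conversely, a rule with $B=5$ and $D=1$, which inspects only the plane spanned by the gradient and the momentum, has error $O(LR^2\sqrt{\log T}/T^{3/2})$. For $B\ge5$, the optimal exponent of the class is therefore exactly $3/2$, against $2$ for Nesterov's method.

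## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$. We write $R=\|x_0-x^*\|$. A gradient method with momentum generates the points
$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}),\qquad x_{-1}=x_0.\tag{2}$$

In Polyak's heavy-ball method [12], the two coefficients are constant. They can also be obtained at each iteration from a two-dimensional search, an idea that goes back to Miele and Cantrell [9]. Lapucci, Liuzzi, Lucidi, Sciandrone and Scuppa [5] extend this idea to constrained problems, using a quadratic model interpolated from three function values. They observe a clear speed-up, although their complexity bound has the same order as that of the projected gradient method. This raises the question of how much a search for $(\alpha_k,\beta_k)$ can gain in the worst case, if the search is designed as well as possible. On convex problems, the benchmarks are the $O(1/T)$ rate of gradient descent and the optimal $O(1/T^2)$ rate of Nesterov's method [11].

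Earlier negative results concern particular ways of choosing the coefficients. Constant coefficients do not give an accelerated rate on smooth strongly convex functions [3, 6]. Ma and Zhang [8] prove the lower bound $\Omega(T^{-\varphi}/\log T)$, with $\varphi=(1+\sqrt5)/2$, for all predetermined schedules with $\alpha_k\ge0$ and $\beta_k\in[0,1)$. Their theorem places no cap on the stepsizes, but it excludes adaptive choices. Kuruzov, Dorofeev and Gasnikov [4] show that exact minimization over the plane may need $\Omega(\kappa\log(1/\varepsilon))$ iterations at condition number $\kappa$. These results leave room for a search that is adaptive but not greedy.

Here we treat all deterministic searches that use past gradients and function values on their span, provided the coefficients obey the bounds of Assumption 2.1. For fixed $B\ge5$ and $D\ge1$, the best dimension-free worst-case error of this class lies between
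$$c_{B,D}\,\frac{LR^2}{T^{3/2}\log T}\qquad\text{and}\qquad C\,\frac{LR^2\sqrt{\log T}}{T^{3/2}}.$$
The lower bound is the main contribution. It holds for every $B\ge1$, and so includes the usual range $\beta_k\in[0,1]$. It loses only one more logarithm if stepsizes as large as $\sqrt T/L$ are allowed. Since $\mathbb R^n$ is a closed convex set, it also limits every projected method that reduces to such a search in the absence of constraints. We prove the upper bound because sharpness requires a rule in the same class, and we claim no priority for the upper exponent itself.

The lower bound uses a resisting oracle, in the sense of Nemirovski and Yudin [10]. The oracle perturbs each gradient in a new direction, which no earlier function value can reveal. Each perturbation enlarges the area spanned by position and velocity, and this in turn makes room for larger perturbations. Unless the error explodes, $\sum\min\{L^2\alpha_k^2,1\}$ must be polylogarithmic over any stretch in which momentum is retained. The Cauchy–Schwarz inequality then produces the exponent $3/2$. The main difficulty is to prevent the method from returning to a region that has already been perturbed.

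Section 2 defines the class of methods. Section 3 proves the estimate on linear recurrences that excludes such returns. Section 4 constructs the hard objective and derives the lower bounds. Section 5 presents the matching method, and Section 6 lists what remains open. An auxiliary lemma is proved in the Appendix.

## 2 Search rules

We first specify what a method may know. Throughout, $g_k=\nabla f(x_k)$, the horizon is $T\ge2$, and $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1** Given $n$, $L$ and $T$, a *search rule* determines $(\alpha_k,\beta_k)$ in (2) deterministically from $x_0,\dots,x_k$, from $g_0,\dots,g_k$, and from the restriction of $f$ to
$$\mathcal A_k=x_0+\operatorname{span}\{g_0,\dots,g_k\}.$$

Function values and directional derivatives within $\mathcal A_k$ are thus free and unlimited. Set $P_{j,k}=\beta_{j+1}\cdots\beta_k$ for $j<k$, and $P_{j,j}=1$.

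**Assumption 2.1** There are $B,D\ge1$ such that, on every instance of (1), the rule returns coefficients satisfying
$$0\le\alpha_k\le D/L,\qquad \beta_k\ge0,\qquad P_{j,k}\le B\quad(0\le j\le k<T).$$

**Remark 2.1** Definition 2.1 includes Armijo and Wolfe line searches, spectral stepsizes, conjugate gradient formulas and interpolated models. These are covered whenever their output is safeguarded as in Assumption 2.1. Without constraints, the method of [5] is such a rule, with $B=1$ and $D=\max\{1,L\eta_{\max}\}$, where $\eta_{\max}$ is its cap on the spectral parameter. Randomized rules are not covered. Neither are rules that use, at trial points, gradient components orthogonal to $\mathcal A_k$.

By rescaling, we take $L=1$ in all proofs. Unrolling (2) gives
$$x_k-x_{k+1}=\sum_{j\le k}\alpha_jP_{j,k}\,g_j,\qquad x_k=x_0-\sum_{j<k}H_{j,k}\,g_j,\qquad H_{j,k}=\alpha_j\sum_{i=j}^{k-1}P_{j,i}.\tag{3}$$
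The weight $H_{j,k}$ is at least $\alpha_j$ and is nondecreasing in $k$. Define
$$\ell_k=\sum_{j\le k}\alpha_jP_{j,k},\qquad M_k=\sum_{j<k}H_{j,k}=\sum_{i<k}\ell_i.$$
The total weight $M_k$ governs the motion along directions of small curvature.

**Lemma 2.1** *Let $\mu>0$ and $\mu M_k\le1/4$.*

*(a) If a coordinate $u$ has $u_0>0$, and its gradient component is $\mu u_j$ for all $j<k$, then $\frac34u_0\le u_j\le u_0$ for all $j\le k$.*

*(b) Suppose that a coordinate $w$ has $w_0=0$, and that its gradient component is $\mu w_j-F_j$, with $F_j\ge0$, for all $j<k$. Let $W_j=\sum_{i<j}H_{i,j}F_i$. Then $\frac34W_j\le w_j\le W_j$ for all $j\le k$.*

*Proof.* By (3), $u_j=u_0-\mu\sum_{i<j}H_{i,j}u_i$ and $w_j=W_j-\mu\sum_{i<j}H_{i,j}w_i$. Both claims follow by induction, because $\mu M_j\le1/4$ and $W_j$ is nondecreasing. ∎

By part (a), an upper bound on $M_k$ translates into a lower bound on the error.

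## 3 A general estimate for linear recurrences with momentum

Fix integers $s<t\le s+T$. Let $h_s,\dots,h_{t-1}\ge1/2$, and let $a_j\ge0$ and $\epsilon_j\in[0,1]$ for $s<j<t$. Define polynomials in $\lambda$ by $S_{s,s}=0$, $S_{s,s+1}=h_s$ and
$$\frac{S_{s,j+1}-S_{s,j}}{h_j}=\frac{S_{s,j}-S_{s,j-1}}{h_{j-1}}-a_j(\lambda+\epsilon_j)S_{s,j}.\tag{4}$$
The value $S_{s,t}(\lambda)$ is the displacement at time $t$ caused by a unit velocity at time $s$, in a direction of curvature $\lambda$. We show that no choice of coefficients makes it small for more than a quarter of the curvatures on a fixed grid. The argument adapts the weak-$L^1$ estimate for Green functions used by Aizenman and Molchanov [1]. Set
$$N=8T,\qquad \lambda_i=\frac18+\frac{i}{8N}\quad(i=1,\dots,N),\qquad \tau=2^{-12}.$$

**Proposition 3.1** *The inequality $|S_{s,t}(\lambda_i)|>\tau$ holds for at least $3N/4$ indices $i$.*

*Proof.* The case $t=s+1$ is immediate, so let $t\ge s+2$. On vectors $(v_j)_{s<j<t}$, extended by $v_s=v_t=0$, define the positive definite matrix $G$ by
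$$v^\top Gv=\sum_{j=s}^{t-1}\frac{(v_{j+1}-v_j)^2}{h_j}+\sum_{s<j<t}a_j(1-\epsilon_j)v_j^2.$$
This form dominates both $v_{s+1}^2/h_s$ and $v_{t-1}^2/h_{t-1}$. Hence
$$\|G^{-1/2}e_{s+1}\|^2\le h_s,\qquad \|G^{-1/2}e_{t-1}\|^2\le h_{t-1}.\tag{5}$$

Let $A=\operatorname{diag}(a_j)$. By (4), the vector $v_j=S_{s,j}$ satisfies
$$(G-(\lambda+1)A)v=\frac{S_{s,t}}{h_{t-1}}\,e_{t-1}.$$
Solve this system for $v_{s+1}=h_s$, and diagonalize $G^{-1/2}AG^{-1/2}$, with eigenvalues $\nu_m\ge0$. For all but finitely many $\lambda$, we obtain
$$\frac{\sqrt{h_sh_{t-1}}}{S_{s,t}(\lambda)}=\sum_m\frac{c_m}{1-(\lambda+1)\nu_m},\qquad \sum_m|c_m|\le1.\tag{6}$$
The bound on the $c_m$ follows from (5) and the Cauchy–Schwarz inequality.

Let $\lambda\in[0,1]$. The terms with $\nu_m\le1/4$ contribute at most $2$ in absolute value. The other terms form a sum $\sum_m d_m/(\xi_m-\lambda)$, with real $\xi_m$ and $\sum_m|d_m|\le4$.

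Boole's identity [7] states that, for positive $d_m$ and $y>0$, the set where such a sum exceeds $y$ in absolute value has measure $2\sum_m d_m/y$. Separating positive and negative weights gives, in our case, a measure of at most $16/y$.

If $|S_{s,t}(\lambda)|\le\tau$, then by (6) the sum has absolute value at least $1/(2\tau)-2>1/(4\tau)$. Therefore the set $\{\lambda\in[0,1]:|S_{s,t}(\lambda)|\le\tau\}$ has measure at most $64\tau$. It consists of at most $T$ intervals, because $\deg S_{s,t}<T$. It thus contains at most $8N\cdot64\tau+T=N/4$ grid points. ∎

## 4 A hard objective and the resulting complexity bounds

Fix a search rule satisfying Assumption 2.1, together with parameters $0<\mu\le1/8$ and $0<\nu\le1$.

### 4.1 The construction

The variable $x$ consists of a scalar $v$ and $T$ *blocks*, indexed by $b=0,\dots,T-1$. Each block contains two scalars $u,w$ and a vector $y=(y^1,\dots,y^N)$. Each *mode* $y^i$ belongs to $\mathbb R^T$, with basis $e_0,\dots,e_{T-1}$. Thus $n=1+2T+8T^3$. We omit the block index from the notation.

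At $x_0$ we set $v=1$ and, in every block, $u=T^{-1/2}$, $w=0$ and $y=0$. The initial objective is the sum of $\frac\nu2v^2$ and one copy per block of
$$\phi(u,w,y)=\frac\mu2(u^2+w^2)+\frac12\sum_{i=1}^N\lambda_i\|y^i\|^2+\frac18\operatorname{dist}^2\big((y,w),\mathcal C\big),\qquad \mathcal C=\{\|y\|\le w\}.$$
The last term is convex and $\frac14$-smooth. By the formula for the projection onto $\mathcal C$, its gradient with respect to $(y,w)$ has the form
$$(\epsilon y,\,-F),\qquad 0\le\epsilon\le\tfrac14,\qquad F\ge\tfrac18(\|y\|-w)_+.\tag{7}$$
The coordinate $u$ will start the perturbations, $y$ will amplify them, and $w$ will keep a lasting record of any large amplification.

**Activity and phases.** For block $b$, put $h_j=P_{b,j}$. The block is *active* at iteration $s$ if
$$b\le s<T,\qquad \mu M_s\le\tfrac14,\qquad h_j\ge\tfrac12\quad(b\le j<s).$$
For these indices $j$, define
$$a_j=\frac{\alpha_j}{h_j},\qquad p_{j+1}=\frac{y_{j+1}-y_j}{h_j},\qquad \omega_j=\min\{\alpha_j^2,1\},$$
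and set $p_b=0$. Note that $\alpha_j/B\le a_j\le2\alpha_j$. Writing $\|y\wedge p\|^2=\|y\|^2\|p\|^2-\langle y,p\rangle^2$, we also introduce the squared areas
$$\Delta_j^i=\|y_j^i\wedge p_j^i\|^2.$$

Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. There is a dimension-independent constant $C_0\ge1$ such that the Hessian of $z\mapsto\chi(\|z\|^2)\langle e,z\rangle$ has norm at most $C_0\|e\|$. Set
$$c_1=\frac{\tau^2}{2^{14}C_0^2},\qquad K=\frac{4B^2}{c_1}.$$

Starting from $b$, split the iterations into consecutive *phases* $I_0,I_1,\dots$. A phase is complete as soon as the sum of its weights $\omega_j$ reaches $K$, so a complete phase has weight in $[K,2K]$. Let $r_l$ be the first index of $I_l$. Both the activity and the phase at iteration $s$ are determined before $g_s$ is revealed.

**Perturbations.** Let $E_s=(e_s,\dots,e_s)$. The perturbation created at iteration $s$ is
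$$V_s=\sigma_s\,\chi\!\left(\frac{\|\zeta-\zeta_s\|^2}{\rho_s^2}\right)\langle E_s,y\rangle,\tag{8}$$
where $\zeta$ is a group of variables of the block and $\zeta_s$ is its value at $x_s$. The parameters depend on the phase $I_l$ containing $s$.

- If $l=0$, we set $\sigma_s=0$ and create no perturbation.
- If $l\in\{1,2,3\}$, we set
$$\zeta=(u,y),\qquad \rho_s=\bar\rho:=\frac{\mu}{4BT},\qquad \sigma_s=\bar\sigma:=\frac{\mu\bar\rho}{4TC_0\sqrt N}.$$
- If $l\ge4$, we set
$$\zeta=y,\qquad \sigma_s^2=c_1\min\{m_s,Z_{l-1}\},\qquad \rho_s=32C_0\sqrt N\,\sigma_s.\tag{9}$$

In (9), $Z_l=\sum_{j\in I_l}a_j^2\sigma_j^2$, and $m_s$ is a median of the $N$ numbers
$$\Delta^i_{r_{l-1}}\big/\|y_s^i\|^2,\qquad i=1,\dots,N.$$
A ratio with zero numerator is read as zero. Equation (11) below shows that a positive numerator implies a positive denominator. Whenever $\sigma_s=0$, no perturbation is created.

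> **Algorithm 1: Resisting oracle**
>
> For $s=0,\dots,T-1$:
> 1. In each active block, add $V_s$ to the objective. Call the result $f^{(s)}$.
> 2. Set $g_s=\nabla f^{(s)}(x_s)$.
> 3. Apply the rule to $f^{(s)}$ and compute $x_{s+1}$ by (2).
>
> Return $f=f^{(T-1)}$.

We will see that $\langle E_s,y_s\rangle=0$. Consequently, the gradient of $V_s$ at $x_s$ is $\sigma_sE_s$ in the $y$ variables and zero in the others, and $\|\nabla^2V_s\|\le C_0\sqrt N\sigma_s/\rho_s$ everywhere. Both $V_s$ and its gradient vanish outside the *region* $\{\|\zeta-\zeta_s\|<\rho_s\}$.

**Proposition 4.1** *Let block $b$ be active at iteration $s$. For $b\le j<s$ and every mode $i$,*
$$p^i_{j+1}=p^i_j-a_j\big((\lambda_i+\epsilon_j)y^i_j+\sigma_je_j\big),\qquad y^i_{j+1}=y^i_j+h_jp^i_{j+1},\tag{10}$$
$$\Delta^i_{j+1}=\Delta^i_j+a_j^2\sigma_j^2\|y_j^i\|^2,\tag{11}$$
*where $\epsilon_j$ is the coefficient in (7) at $x_j$. Moreover, if $k,t\le s$ are distinct, then $x_t$ lies outside the region of $V_k$. If $k$ belongs to a phase $l\ge4$, then $\|y_t-y_k\|\ge2\rho_k$.*

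*Proof.* We use induction on $s$. Before any perturbation acts, $y$ and $w$ remain zero. By the induction hypothesis, the only perturbation of the block that contributes to $g_j$, for $j<s$, is $V_j$. This gives (10).

It follows that $y_j^i,p_j^i\in\operatorname{span}\{e_m:m<j\}$. Since $y^i_{j+1}\wedge p^i_{j+1}=y^i_j\wedge p^i_{j+1}$, and $e_j$ is orthogonal to this span, (11) holds. It remains to prove separation.

*Phases 1–3.* Let $k$ belong to one of these phases. The complete phase $I_0$ contains an index $j$ with $\alpha_j\ge T^{-1/2}$. So far, the gradient component of $u$ has always been $\mu u$. By (3) and Lemma 2.1(a), $u$ is nonincreasing, and for $j\le m<s$ we have
$$u_m-u_{m+1}\ge\mu\alpha_j\frac{h_m}{h_j}u_j\ge\frac{3\mu}{8BT}\ge\bar\rho.$$
Since $j<k$, this gives $|u_t-u_k|\ge\bar\rho$.

*Later phases.* Let $k\in I_l$ with $l\ge4$, and put $r=r_{l-1}$. Solving (10) gives, for $b\le j<j'\le s$,
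$$y^i_{j'}=\gamma\,y^i_j+S_{j,j'}(\lambda_i)\,p^i_{j+1}-\sum_{j<m<j'}a_m\sigma_mS_{m,j'}(\lambda_i)\,e_m\tag{12}$$
for some scalar $\gamma$. The last sum is orthogonal to $y_j^i$ and $p_{j+1}^i$. The numbers $\epsilon_m$ are common to all modes, so Proposition 3.1 applies.

Suppose first that $t\ge r$. Apply (12) with $j=\min\{k,t\}$ and $j'=\max\{k,t\}$. Since the areas are nondecreasing,
$$\|y_k^i\|^2\|y_t^i-y_k^i\|^2\ge\|y_j^i\wedge y_{j'}^i\|^2\ge S_{j,j'}(\lambda_i)^2\Delta^i_{j+1}\ge S_{j,j'}(\lambda_i)^2\Delta^i_r.$$
At least $N/2$ modes have $\Delta_r^i/\|y_k^i\|^2\ge m_k$, and at least $3N/4$ have $|S_{j,j'}(\lambda_i)|>\tau$. Hence $\|y_t-y_k\|^2\ge\frac N4\tau^2m_k$.

Suppose now that $t<r$. For $j\in I_{l-1}$, the $e_j$ component of $y_t^i$ is zero, while that of $y_k^i$ is $-a_j\sigma_jS_{j,k}(\lambda_i)$. Hence
$$\|y_t-y_k\|^2\ge\sum_{j\in I_{l-1}}a_j^2\sigma_j^2\sum_{i=1}^NS_{j,k}(\lambda_i)^2\ge\frac{3N}4\tau^2Z_{l-1}.$$

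In both cases, (9) gives $\|y_t-y_k\|^2\ge N\tau^2\sigma_k^2/(4c_1)=4\rho_k^2$. ∎

**Proposition 4.2** *Every $f^{(s)}$ is $1$-smooth and convex. Each of its block terms is $\frac\mu2$-strongly convex and has minimum value zero, attained at the origin. The rule, applied to the final function $f$, generates the points $x_0,\dots,x_T$ of Algorithm 1.*

*Proof.* Consider one block. The Hessians of the perturbations from phases 1–3 have total norm at most $\mu/4\le1/32$. The later perturbations depend only on $y$, and each has Hessian norm at most $1/32$. Their regions are disjoint, because Proposition 4.1 gives $\|y_t-y_k\|\ge\rho_t+\rho_k$.

The function $\phi$ is $\frac12$-smooth. Its curvature is at least $\mu$ in $(u,w)$ and at least $1/8$ in $y$. This proves smoothness and strong convexity. In particular, Assumption 2.1 applies at each stage of Algorithm 1.

The origin lies outside every region. In phases 1–3, this follows from $u_k\ge\frac34T^{-1/2}>\bar\rho$. In later phases, it follows from $y_b=0$ and Proposition 4.1. The value and gradient of the block term therefore vanish at the origin.

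Finally, let $V_k$ be created at an iteration $k>s$. It vanishes on $\mathcal A_s$, because $x_0,g_0,\dots,g_s$ are orthogonal to $E_k$ in its block. By Proposition 4.1, it leaves $g_0,\dots,g_s$ unchanged. At iteration $s$, the rule thus receives the same information from $f$ as from $f^{(s)}$. ∎

### 4.2 Bounding the total weight

Let
$$\Lambda=\log(BDT/\mu).$$
The next result is the core of the analysis. It shows that the stepsizes must have a small sum of truncated squares for as long as momentum is retained.

**Proposition 4.3** *Suppose that $k\le T$, $\mu M_k\le1/4$ and $f(x_k)\le1/\mu$. For $b<k$, define the window*
$$\mathcal W_b=\{j:\ b\le j<k,\ \ P_{b,i}\ge1/2\text{ for all }b\le i\le j\}.$$
*Then $\sum_{j\in\mathcal W_b}\min\{\alpha_j^2,1\}\le CB^2\Lambda^2$.*

*Proof.* Block $b$ is active throughout $\mathcal W_b$. It suffices to show that $\mathcal W_b$ contains $O(\Lambda^2)$ complete phases, and we may assume that it contains at least five. All phases below are complete phases in $\mathcal W_b$.

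*Step 1: upper bounds.* By Proposition 4.2, $\frac\mu4w_k^2\le f(x_k)$, so $w_k\le2/\mu$. No perturbation involves $w$, so Lemma 2.1(b) applies and gives $W_k\le3/\mu$. For $j<k$, we have $w_j\le W_k$ and $\alpha_jF_j\le W_k$. Therefore, by (7),
$$\alpha_j\|y_j\|\le\alpha_j(8F_j+w_j)\le27D/\mu.$$

For $j\in\mathcal W_b$, we have $\sqrt N\sigma_j\le1+\|y_j\|/2$. In phases $l\ge4$, this follows from $2\rho_j\le\|y_j-y_b\|=\|y_j\|$. Thus both $\|p_{j+1}-p_j\|$ and $a_j\sigma_j$ are at most
$$2\alpha_j(\|y_j\|+1)\le56D/\mu.$$
Summing in (10), we see that $\|y_{j+1}\|$, $\|p_{j+1}\|$ and $a_j\sigma_j$ are all at most $Y=56BDT^2/\mu$. Hence
$$\Delta^i_{j+1}\le Y^4\le e^{C\Lambda},\qquad Z_l\le TY^2\le e^{C\Lambda}.\tag{13}$$

*Step 2: lower bounds.* Each complete phase contains an index $j$ with $a_j\ge1/(B\sqrt T)$. Choose such indices $j\in I_1$ and $j'\in I_2$. By (11),
$$\Delta^i_{r_3}\ge a_{j'}^2\bar\sigma^2\|y^i_{j'}\|^2\ge a_j^2a_{j'}^2\bar\sigma^4S_{j,j'}(\lambda_i)^2.$$
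Proposition 3.1 therefore gives a set $\mathcal G$ of at least $3N/4$ modes on which $\Delta^i_{r_3}\ge e^{-C\Lambda}$.

For $s\in I_l$ with $l\ge4$, the definition of the median shows that at least $N/4$ modes $i\in\mathcal G$ satisfy
$$m_s\|y_s^i\|^2\ge\Delta^i_{r_{l-1}}.\tag{14}$$
Using $\|y_s\|\le Y$ and $Z_3\ge\bar\sigma^2/(B^2T)$, we obtain
$$m_s\ge e^{-C\Lambda},\qquad Z_3\ge e^{-C\Lambda}.\tag{15}$$

*Step 3: growth in each phase.* Let $l\ge4$. We say that $I_l$ is of *type I* if its iterations with $\sigma_s^2=c_1m_s$ have total weight at least $K/2$. Otherwise, it is of *type II*. Recall that $c_1a_s^2\ge4\omega_s/K$.

In a phase of type II, the iterations with $\sigma_s^2=c_1Z_{l-1}$ have weight at least $K/2$. Therefore
$$Z_l\ge2Z_{l-1}.$$
In a phase of type I, the same calculation gives $Z_l\ge2\min_{s\in I_l}m_s$. By (15) and induction, $Z_l\ge e^{-C\Lambda}$ for all $l\ge3$. In view of (13), there can be at most $C\Lambda$ consecutive phases of type II.

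Now let $I_l$ be of type I. For $i\in\mathcal G$, let $\theta_i$ be the sum of $4\omega_s/K$ over those $s\in I_l$ for which $\sigma_s^2=c_1m_s$ and (14) holds. Then $0\le\theta_i\le8$ and $\sum_{i\in\mathcal G}\theta_i\ge N/2$. By (11),
$$\Delta^i_{r_{l+1}}\ge(1+\theta_i)\,\Delta^i_{r_{l-1}}.$$
Define
$$\Phi_l=\frac1N\sum_{i\in\mathcal G}\log\Delta^i_{r_l}\qquad(l\ge3).$$
Since $\log(1+\theta)\ge\theta/4$ on $[0,8]$, each phase of type I gives $\Phi_{l+1}-\Phi_{l-1}\ge1/8$. The sequence $\Phi_l$ is nondecreasing and, by Steps 1 and 2, remains in $[-C\Lambda,C\Lambda]$. There are therefore at most $C\Lambda$ phases of type I, and at most $C\Lambda^2$ phases in total. ∎

**Proposition 4.4** *Under the hypotheses of Proposition 4.3,*
$$M_k\le M^*:=C_1\big(B^2T^{3/2}\Lambda+B^3DT\Lambda^2\big),$$
*where $C_1\ge1$ is an absolute constant.*

*Proof.* Apply the Cauchy–Schwarz inequality to the stepsizes that are at most one, and the bound $\alpha_j\le D$ to the others. By Proposition 4.3, every window satisfies
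$$\sum_{j\in\mathcal W_b}\alpha_j\le Q:=C\big(B\sqrt T\Lambda+B^2D\Lambda^2\big).$$

Partition $\{0,\dots,k-1\}$ into consecutive windows $\mathcal W_{b_1},\mathcal W_{b_2},\dots$, with $b_1=0$. By construction, $P_{b_m,b_{m+1}}<1/2$. If $j\le i$, with $j\in\mathcal W_{b_m}$ and $i\in\mathcal W_{b_{m'}}$, then
$$P_{j,i}=\frac{P_{b_m,i}}{P_{b_m,j}}\le2B\,2^{-(m'-m)}.$$
Summing over the windows gives $\ell_i\le4BQ$, and so $M_k\le4BQT$. ∎

### 4.3 The lower bounds

We can now state the main result.

**Theorem 4.1** *Let $T\ge2$, $L,R>0$ and $n=1+2T+8T^3$. For every search rule satisfying Assumption 2.1, there are an $L$-smooth convex function on $\mathbb R^n$, with a unique minimizer $x^*$, and a point $x_0$ with $\|x_0-x^*\|=R$, such that*
$$\min_{k\le T}f(x_k)-f^*\ \ge\ \frac{c\,LR^2}{B^2T^{3/2}\log(BDT)+B^3DT\log^2(BDT)}.$$

*Proof.* By rescaling, we may assume that $L=1$ and $R^2=2$. Run Algorithm 1 with
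$$\mu=\frac1{8BDT^2},\qquad \nu=\frac1{4M^*}.$$
Then $\Lambda=O(\log(BDT))$. Assumption 2.1 gives $M_k\le BDT^2$, so $\mu M_k\le1/4$ for every $k\le T$.

If $f(x_k)>1/\mu$, the claimed bound holds for this $k$. Otherwise, Proposition 4.4 gives $\nu M_k\le1/4$, and Lemma 2.1(a) yields $v_k\ge3/4$. All block terms are nonnegative and $f^*=0$. Hence $f(x_k)-f^*\ge9\nu/32$. ∎

The same construction gives a strongly convex bound for methods that stay in the initial level set. Monotone and standard nonmonotone line searches have this property.

**Corollary 4.1** *Fix $B,D\ge1$ and $L>0$. There is $c_{B,D}>0$ such that the following holds for all sufficiently large $\kappa$, with $T=\lfloor c_{B,D}(\kappa/\log\kappa)^{2/3}\rfloor$ and $n=1+2T+8T^3$. Let a search rule satisfy Assumption 2.1 and always maintain $f(x_k)\le f(x_0)$. Then, for some $L$-smooth, $(L/\kappa)$-strongly convex function and some $x_0$,*
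$$f(x_k)-f^*>\tfrac14\big(f(x_0)-f^*\big)\qquad\text{for all }k\le T.$$

*Proof.* Run Algorithm 1 with $\mu=\nu=2/\kappa$. The resulting function is $(1/\kappa)$-strongly convex, and $f(x_k)\le f(x_0)=\mu$. For small $c_{B,D}$ and large $\kappa$, we have $(1+B)M^*+D\le1/(4\mu)$.

Since $\ell_k=\alpha_k+\beta_k\ell_{k-1}$, with $\ell_{-1}=0$, we have $M_{k+1}\le(1+B)M_k+D$. Proposition 4.4 and induction then give $M_k\le M^*$ for all $k\le T$. By Lemma 2.1(a), $f(x_k)\ge9\mu/32>f(x_0)/4$. ∎

## 5 A gradient method with momentum attaining the exponent 3/2

We now construct a rule that matches Theorem 4.1 up to logarithms. It is written in the iterate-averaging form of the heavy-ball method [13], and is analyzed with the energy familiar from continuous-time acceleration [15]. Averaging over the position of the next gradient evaluation is related to the randomized midpoint method [14]. Here, that average serves only to show that a deterministic search finds a good step.

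The method keeps a state $(A,q,z,g)$, where $A\ge1$, $q,z\in\mathbb R^n$, and $g$ is the latest gradient. With $L=1$, define
$$x(t)=\frac{q+tz}{A+t},\qquad F(t,c)=(A+t)\,f\!\left(x(t)-\frac{t^2/2-c}{A+t}\,g\right).\tag{16}$$
Here $c$ is a real variable. The search criterion is supplied by the following lemma, which is proved in the Appendix.

**Lemma 5.1** *There is a signed measure $\psi$ on $[0,\infty)\times\{0,1\}$, whose total variation has finite moments of all orders, such that*
$$\int d\psi=1,\qquad\int t\,d\psi=0,\tag{17}$$
*and such that the following holds. Let $a>0$. Let $F$ be a $C^1$ function of polynomial growth on $[0,\infty)\times\mathbb R$, with $\partial_cF$ being $\Gamma$-Lipschitz in $c$. Set*
$$J(\eta)=\int F(at+\eta,a^2c)\,d\psi(t,c)-\eta\,\partial_tF(\eta/2,\eta^2/8).\tag{18}$$
*Then $\min_{\eta\in[a,2a]}J(\eta)\le J(0)+C\,\Gamma a^4$.*

> **Algorithm 2: Gradient method with momentum and corrected search**
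>
> Input: $x_0$, $T\ge2$, and $\varepsilon=c_2(\log T)^{-1/3}\le1/20$, where $c_2$ is a small absolute constant.
>
> Set $A=1$, $q=z=x_0$ and $g=\nabla f(x_0)$.
>
> For $k=0,\dots,T$:
> 1. Set $a=\varepsilon\,2^{\lfloor\log_8A\rfloor}$.
> 2. Let $\eta_k$ be the smallest minimizer of (18) on $[a,2a]$, with $F$ given by (16).
> 3. Set $x_k=x(\eta_k/2)$ and $g_k=\nabla f(x_k)$.
> 4. Replace $(A,q,z,g)$ by $\big(A+\eta_k,\ q+\eta_kz-\tfrac12\eta_k^2g_k,\ z-\eta_kg_k,\ g_k\big)$.

For $k=0$, step 3 returns the given starting point.

**Proposition 5.1** *Algorithm 2 is a search rule satisfying Assumption 2.1 with $B=5$ and $D=1$. To choose $x_{k+1}$, it inspects $f$ only on $x_k+\operatorname{span}\{g_k,x_k-x_{k-1}\}$.*

*Proof.* Let $A_k$ and $z_k$ be the values of $A$ and $z$ at the start of iteration $k$. Put
$$\theta_k=A_k+\frac{\eta_k}2,\qquad \gamma_k=\frac{\eta_k+\eta_{k+1}}{2\theta_{k+1}}\in(0,1).$$
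Steps 3 and 4 give $\theta_{k+1}x_{k+1}=\theta_kx_k+(\theta_{k+1}-\theta_k)z_{k+1}$, that is, $x_{k+1}-x_k=\gamma_k(z_{k+1}-x_k)$. This is iteration (2), with $\beta_0=0$ and
$$\alpha_k=\gamma_k\eta_k,\qquad \beta_k=\frac{\gamma_k(1-\gamma_{k-1})}{\gamma_{k-1}}\quad(k\ge1).$$

Since $\frac12\varepsilon A_k^{1/3}\le\eta_k\le2\varepsilon A_k^{1/3}$, we have
$$\frac{\varepsilon A_k^{-2/3}}{2(1+2\varepsilon)^2}\le\gamma_k\le2\varepsilon A_k^{-2/3}.$$
Thus $\alpha_k\le4\varepsilon^2\le1$ and $P_{j,k}\le\gamma_k/\gamma_j\le4(1+2\varepsilon)^2\le5$.

After iteration $k$, the points $x(t)$ lie on the line through $x_k$ and $z_{k+1}$. Hence all arguments of $f$ in (16) lie in the stated plane. ∎

**Theorem 5.1** *For every instance of (1) and every $T\ge2$, Algorithm 2, applied to $f/L$, satisfies*
$$f(x_T)-f^*\le C\,\frac{LR^2\sqrt{\log T}}{T^{3/2}}.$$

*Proof.* The algorithm commutes with translations. By (17), it is unaffected by adding a constant to $f$. We may therefore assume that $x^*=0$ and $f^*=0$. Let $m=\int(t^2/2-c)\,d\psi$, and define
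$$\mathcal E^0=\tfrac12\|z\|^2+Af(q/A),\qquad \mathcal E=\tfrac12\|z\|^2+J(0)+\tfrac m2a^2\|g\|^2.$$
Initially, $\mathcal E^0\le R^2$. We prove by induction that $\mathcal E^0\le2R^2$ throughout. Consider one iteration. Write $\eta$ for its step, mark its new quantities by a superscript $+$, and put $\delta=g^+-g$.

*Step 1: size estimates.* Since $q^+=q+\frac\eta2(z+z^+)$, the point $q/A$ is a convex combination of the values of $z$ generated so far. The induction hypothesis gives $\|z\|,\|q/A\|\le2R$ and $\|\nabla f(q/A)\|\le2R/\sqrt A$.

For $t\ge0$, we have $\|x'(t)\|\le4R/A$. The previous and the new iterate are both within $CaR/A$ of $q/A$. As $a^2\le A$, it follows that
$$\|g\|,\|g^+\|\le CR/\sqrt A,\qquad \|\delta\|\le CaR/A,\qquad \|z^+\|\le CR.\tag{19}$$

The derivative of $t\mapsto(A+t)f(x(t))$ is $(CR^2/A)$-Lipschitz. By (19), for $c\in\{0,1\}$ we also have
$$|F(at,a^2c)-(A+at)f(x(at))|\le C(1+t)^4a^2R^2/A.$$
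Integrating against $\psi$ and using (17) gives
$$|\mathcal E-\mathcal E^0|\le Ca^2R^2/A.\tag{20}$$
By (19), this estimate holds at the new state as well, for both the old and the updated value of $a$.

*Step 2: one iteration with $a$ fixed.* Convexity gives $f(x^+)\le\langle g^+,x^+\rangle$. Therefore
$$\partial_tF(\eta/2,\eta^2/8)=\langle g^+,z-\tfrac\eta2g\rangle+f(x^+)-\langle g^+,x^+\rangle\le\langle g^+,z-\tfrac\eta2g\rangle.$$
Since $z^+=z-\eta g^+$, this yields
$$\tfrac12\|z^+\|^2-\tfrac12\|z\|^2\le-\eta\,\partial_tF(\eta/2,\eta^2/8)+\tfrac{\eta^2}2\langle g^+,\delta\rangle.\tag{21}$$

Next, put $d=(at+\eta)^2/2-a^2c$. By step 4 of the algorithm, the arguments of $f$ in $F^+(at,a^2c)$ and $F(at+\eta,a^2c)$ are, respectively,
$$x(at+\eta)-\frac{d\,g^+}{A+at+\eta}\qquad\text{and}\qquad x(at+\eta)-\frac{d\,g}{A+at+\eta}.$$
Both are within $C(1+t)^2aR/A$ of $x^+$. The mean value theorem and (19) give
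$$F^+(at,a^2c)-F(at+\eta,a^2c)=-d\,\langle g^+,\delta\rangle+O\big((1+t)^4a^4R^2/A^2\big).\tag{22}$$
By (17), the integral of $d$ against $\psi$ is $\eta^2/2+ma^2$. Finally,
$$\tfrac m2a^2\big(\|g^+\|^2-\|g\|^2\big)=ma^2\langle g^+,\delta\rangle+O(a^4R^2/A^2).\tag{23}$$

Add (21), the integral of (22), and (23). The terms containing $\langle g^+,\delta\rangle$ cancel. Lemma 5.1 applies with $\Gamma=\|g\|^2/A\le CR^2/A^2$, so
$$\mathcal E^+-\mathcal E\le J(\eta)-J(0)+Ca^4R^2/A^2\le Ca^4R^2/A^2.\tag{24}$$

*Step 3: summation.* While $A\in[8^j,8^{j+1})$, we have $a=\varepsilon2^j$, and at most $8^{j+1}/a$ iterations occur. Their errors in (24) sum to at most $C\varepsilon^3R^2$. Since $A\le CT^{3/2}$, only $O(\log T)$ values of $j$ occur.

By (20), the change of $a$ at the end of this range changes $\mathcal E$ by at most $C\varepsilon^22^{-j}R^2$. Using (20) again at the initial and the new state, we obtain
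$$(\mathcal E^0)^+\le R^2\big(1+C\varepsilon^2+C\varepsilon^3\log T\big)\le2R^2,$$
provided that $c_2$ is small enough. This completes the induction.

At the final state, $f(q/A)\le2R^2/A$ and $\|x_T-q/A\|\le CR/\sqrt A$. Hence $f(x_T)\le CR^2/A$. Each iteration increases $A^{2/3}$ by at least $\varepsilon/4$, so $A\ge(\varepsilon T/4)^{3/2}$. Substituting the value of $\varepsilon$ proves the theorem. ∎

**Remark 5.1** If $f$ is $(L/\kappa)$-strongly convex, then $LR^2\le2\kappa(f(x_0)-f^*)$. Algorithm 2 then reduces the error by a factor of four in $O(\kappa^{2/3}\log^{1/3}(2\kappa))$ iterations, although it need not be monotone. The algorithm uses exact integrals over the search plane. Its purpose is to establish sharpness in the model of Definition 2.1, and we make no claim about its arithmetic cost.

## 6 Conclusions

We have determined, up to logarithmic factors, how much a deterministic search for the stepsize and momentum weight can gain on smooth convex problems, when the coefficients satisfy Assumption 2.1 with fixed $B\ge5$ and $D\ge1$. The optimal exponent is $3/2$. Function values on one plane suffice to attain it, and function values on the span of all past gradients do not improve it.

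Several cases remain outside these results. The lower bound does not cover randomized rules, rules that use full gradients at trial points, or unrestricted stepsizes and momentum products. For $\beta_k\le1$, the lower bound holds, but we have not shown that it is attained. We also do not know whether Algorithm 2 has a projected version with the same rate on general convex sets.

## References

1. Aizenman, M., Molchanov, S.: Localization at large disorder and at extreme energies: an elementary derivation. Commun. Math. Phys. 157, 245–278 (1993)
2. Asmussen, S.: Applied Probability and Queues, 2nd edn. Springer (2003)
3. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)
4. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026)
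5. Lapucci, M., Liuzzi, G., Lucidi, S., Sciandrone, M., Scuppa, D.: Projected gradient methods with momentum. arXiv:2601.16683 (2026)
6. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57–95 (2016)
7. Loomis, L.H.: A note on the Hilbert transform. Bull. Amer. Math. Soc. 52, 1082–1086 (1946)
8. Ma, J., Zhang, J.: A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026)
9. Miele, A., Cantrell, J.W.: Study on a memory gradient method for the minimization of functions. J. Optim. Theory Appl. 3, 459–470 (1969)
10. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
11. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27, 372–376 (1983)
12. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4(5), 1–17 (1964)
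13. Sebbouh, O., Gower, R.M., Defazio, A.: Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In: Conference on Learning Theory (2021)
14. Shen, R., Lee, Y.T.: The randomized midpoint method for log-concave sampling. In: Advances in Neural Information Processing Systems (2019)
15. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. 17(153), 1–43 (2016)

## Appendix: Construction of the measure in Lemma 5.1

Replacing $F(t,c)$ by $F(at,a^2c)$ multiplies $\Gamma$ by $a^4$, so it suffices to treat $a=1$. Fix a smooth probability density $\pi$ with compact support in $(1,2)$, and let $\eta$ have this density.

Along the curve $(t,c)=(\eta/2,\eta^2/8)$, we have
$$\eta\,\partial_tF=2\eta\,\frac{dF}{d\eta}-\frac{\eta^2}2\,\partial_cF.$$
Integration by parts gives
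$$\mathbb E\big[\eta\,\partial_tF(\eta/2,\eta^2/8)\big]=-\int(2\eta\pi)'\,F(\eta/2,\eta^2/8)\,d\eta-\int\frac{\eta^2\pi}2\,\partial_cF(\eta/2,\eta^2/8)\,d\eta.$$

On the right, replace $F$ by its interpolant $(1-c)F(t,0)+cF(t,1)$. For $c\in[0,1]$, this changes both $F$ and $\partial_cF$ by at most $\Gamma$. Consequently, there are finite signed measures $\xi_0,\xi_1$ on $[1/2,1]$, depending only on $\pi$, such that
$$\mathbb E\big[\eta\,\partial_tF(\eta/2,\eta^2/8)\big]=\sum_{c\in\{0,1\}}\int F(t,c)\,d\xi_c(t)+O(\Gamma).\tag{25}$$
Taking $F=1$ and $F=c$, for which $\Gamma=0$, shows that both measures have total mass zero.

Let $U=\sum_{j\ge0}\pi^{*j}$ be the renewal measure of $\pi$. We use Stone's decomposition in its exponential form [2, Ch. VII, Sec. 2]. For a probability density on $(0,\infty)$ with a finite exponential moment, it gives
$$U=\frac{\mathrm{Leb}_{[0,\infty)}}{\mathbb E\eta}+U',$$
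where the total variation of the signed measure $U'$ has a finite exponential moment.

Define $\psi$ on $[0,\infty)\times\{c\}$ by $\psi_c=-\xi_c*U$. Since $\xi_c$ has compact support and zero mass, $\xi_c*\mathrm{Leb}_{[0,\infty)}$ has compact support. Hence $|\psi|$ has finite moments of all orders.

The identity $U*\pi=U-\delta_0$ gives $\psi_c*\pi-\psi_c=\xi_c$. Together with (25), this yields
$$\mathbb E\,J(\eta)-J(0)=O(\Gamma).\tag{26}$$
The minimum of $J$ on $[1,2]$ is at most its mean, which proves the inequality of the lemma.

Finally, (26) is exact when $F$ does not depend on $c$. The choice $F=t$ gives $\int d\psi=1$. The choice $F=t^2/2$ then gives $\int t\,d\psi=0$. This proves (17). ∎
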